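# MASALA: asymptotically lossless merging of monotone online FDR rules that do not hoard alpha-wealth

Claude

*Autonomous unpublished manuscript*

## Abstract

The power of an online false discovery rate (FDR) algorithm such as SAFFRON or LORD depends on tuning parameters that are fixed before any $p$-value is seen. We show that this choice can asymptotically be avoided. We construct a randomized online procedure, MASALA, that controls the FDR at level $\alpha$ at every fixed time under independence. On every individual sequence of $p$-values, if a tuning of SAFFRON or LORD at the *same* level makes $R$ discoveries, then MASALA makes at least $R-o(R)$, in expectation and almost surely. The only restriction on the tuning is that its spending sequence is bounded by a multiple of a summable envelope fixed in advance, such as $1/(j\log^2(j+1))$. The comparison also holds on every time window, up to an error sublinear in the total number of discoveries.

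The result comes from a general merging theorem. Call a rule's *reserve* the amount by which its spending on a window can exceed its earnings there. Countably many monotone rules with sublinear reserves can always be merged in this way. For $K$ rules with reserves $O(R^\theta)$, $\theta<1$, the loss is $O(R^{(1+\theta)/2}\log K)$. Conversely, if linear reserves are allowed, however small, no positive fraction of the discoveries can be guaranteed across all finite families. The envelope cannot be removed either.

## 1 Introduction

An organization that runs a long stream of experiments has to decide on each null hypothesis $H_t$ as soon as its $p$-value $P_t$ arrives. Let $\mathcal H^0$ be the set of true nulls and $\mathcal R(t)$ the set rejected by time $t$. The usual aim is to make many discoveries while keeping the false discovery rate [3],
$$\mathrm{FDR}(t)=\mathbb E[\mathrm{FDP}(t)],\qquad \mathrm{FDP}(t)=\frac{|\mathcal H^0\cap\mathcal R(t)|}{|\mathcal R(t)|\vee1},$$
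at most $\alpha$ for every $t$. Foster and Stine [8] proposed treating the error budget as wealth, which tests consume and discoveries replenish. Their idea led to generalized alpha-investing [1], LORD and LORD++ [12, 16], SAFFRON [17] and ADDIS [20]; see [18] for a survey.

All these methods have to be tuned. SAFFRON needs an initial wealth, a candidate threshold $\lambda$, and an infinite spending sequence $\gamma$. Ramdas, Zrnic, Wainwright and Jordan [17] point out that no choice is best for all streams, and they leave the design of a time-varying $\lambda$ to future work.

The choice can matter a great deal. If two tunings have different first thresholds, then on a constant sequence lying between those thresholds one rejects everything and the other nothing. The same example shows that dividing $\alpha$ among several tunings can cost every discovery. Following whichever tuning is currently ahead can overspend, and it also destroys the monotonicity on which the FDR proofs rest.

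Existing work on power takes one of two routes. The first assumes a model. Javanmard and Montanari [12] optimize $\gamma$ for a given mixture distribution, Gang, Sun and Wang [9] estimate local false discovery rates, and Ao et al. [2] prove regret bounds when posterior null probabilities are observed and i.i.d. The second route improves a given, already tuned procedure. This can be done with finite-sample FDR control [13, 22], or by adding random exploration under an asymptotic FDR guarantee [10]. We know of no earlier procedure with finite-sample FDR control that matches the best of a family of tunings on every sequence.

This paper constructs one, called MASALA (Merging Adaptive Sequential Algorithms, Losing Almost nothing). It runs many rules in the background and rejects at random, so that its discovery count tracks a soft maximum of theirs. Our results are as follows.

- **Merging is asymptotically free.** MASALA has the same FDR guarantee as SAFFRON under independence. It loses a vanishing fraction of the discoveries of each tuning whose spending sequence is at most a multiple of a fixed summable envelope. It does the same for any countable family of monotone rules with sublinear reserves. The error is relative to the number of discoveries, so the guarantee remains informative for arbitrarily sparse signals.
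- **The tuning may change over time.** The guarantee holds on all windows at once. It therefore covers any fixed number of changes of $\lambda$ and $\gamma$, at times chosen in hindsight.
- **The restrictions on reserves and envelopes are needed.** With linear reserves, the fraction that can be guaranteed falls from one to zero. Without an envelope, every valid procedure can be beaten by an infinite factor.

Section 2 derives the algorithm and states the results. Section 3 relates it to other procedures, Section 4 contains the proofs, and Section 5 concludes.

## 2 Deriving the MASALA algorithm

Fix $\alpha\in(0,1)$. A *procedure* decides on $H_t$ using $P_1,\dots,P_t$ and random numbers that are independent of the data. It is *valid* if $\mathrm{FDR}(t)\le\alpha$ for every $t$, whenever each null $p$-value is super-uniform and independent of all the other $p$-values.

We write $R(s,t]$ for the number of rejections at times $s+1,\dots,t$, and $R(t)=R(0,t]$. A function on $[0,\infty)$ is *sublinear* if it is nonnegative, nondecreasing and $o(x)$.

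### 2.1 Rules, charges and reserves

A *rule* chooses $\alpha_t\in[0,1]$ and $\lambda_t\in[0,1)$ as measurable functions of $P_1,\dots,P_{t-1}$. If $P_t=p$, its rejection indicator and its *charge* are
$$r_t(p)=\mathbf 1\{p\le\alpha_t\},\qquad c_t(p)=\alpha_t\frac{\mathbf 1\{p>\lambda_t\}}{1-\lambda_t}.$$
Both functions integrate to $\alpha_t$. We omit the argument when it is $P_t$, and use superscripts to name the rule. Let $S(s,t]=\sum_{s<u\le t}c_u$. The FDP estimate of [17] is $\widehat{\mathrm{FDP}}(t)=S(0,t]/(R(t)\vee1)$.

A rule has *level* $\beta$ and *reserve* $B$, a nonnegative nondecreasing function, if on every sequence
$$S(s,t]\le\beta R(s,t]+B(R(t))\qquad\text{for all }s\le t.\tag{1}$$
Any rule with $\widehat{\mathrm{FDP}}\le\alpha$ has level $\alpha$ and reserve $\alpha(x\vee1)$. A sublinear reserve means that the rule does not *hoard*: it cannot save a fixed share of its lifetime earnings and spend it later.

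A rule is *monotone* if each $r_t$ is a coordinatewise nonincreasing function of $(P_1,\dots,P_t)$. The monotonicity condition of [17] implies this. One rule *dominates* another if, on every sequence, it rejects everything that the other rejects.

A useful example is the *wallet rule* with deterministic targets $u_t\in[0,1]$, constant $\lambda$, and capacity $B$. It starts with $W_0=B(0)$ and sets
$$\alpha_t=\min\{u_t,(1-\lambda)W_{t-1}\},\qquad W_t=\min\{W_{t-1}-c_t+\alpha r_t,\;B(R(t))\}.$$
The quantity $W_{t-1}-c_t$ is nonnegative, nondecreasing in $W_{t-1}$ and nonincreasing in $P_t$. By induction, the rule is monotone. Unrolling the recursion gives
$$0\le W_t=\min_{s\le t}\{B(R(s))+\alpha R(s,t]-S(s,t]\},\tag{2}$$
so the rule has level $\alpha$ and reserve $B$.

### 2.2 SAFFRON and LORD do not hoard

The set of all tunings is uncountable, so we approximate it from above. Call a class $\mathcal A$ of rules *tame* if there are finite sets $\mathcal A_1,\mathcal A_2,\dots$ of monotone rules and numbers $\varepsilon_i\downarrow0$ such that:

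1. every rule in $\mathcal A_i$ has level $\alpha+\varepsilon_i$ and a sublinear reserve;
2. every $A\in\mathcal A$ has an index $i(A)$ such that, for all $i\ge i(A)$, some member of $\mathcal A_i$ dominates $A$.

A countable family of monotone level-$\alpha$ rules with sublinear reserves is tame: let $\mathcal A_i$ consist of its first $i$ members. The union of two tame classes is also tame.

Take $\lambda\in[0,1)$, $w\ge0$, and a nonnegative nonincreasing sequence $\gamma$ with finite sum $|\gamma|$. Let $A(\lambda,w,\gamma)$ be the rule with $\lambda_t=\lambda$ and
$$\alpha_t=\min\Big\{1,\ (1-\lambda)\Big(w\gamma_{I(0,t)}+\alpha\sum_{\tau<t:\,r_\tau=1}\gamma_{I(\tau,t)}\Big)\Big\},\tag{3}$$
where $I(\tau,t)=1+\#\{u:\tau<u<t,\ P_u>\lambda\}$.

SAFFRON is obtained from (3) by taking $w=W_0\le\alpha$, lowering the first reward from $\alpha$ to $\alpha-W_0$, and capping the threshold at $\lambda$. LORD++ has the same rewards as SAFFRON, with $\lambda=0$, no such cap, and $t-\tau$ in place of $I(\tau,t)$.

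**Proposition 1.**

(a) *The rule $A(\lambda,w,\gamma)$ is monotone and has level $\alpha|\gamma|$, with the sublinear reserve*
$$B(x)=\sum_{j\ge1}\min\{(1-\lambda)^{-1},(w+\alpha x)\gamma_j\}.$$
*This reserve is $O(x^{1/\nu})$ if $\gamma_j=O(j^{-\nu})$ with $\nu>1$, and is bounded if $\gamma$ has finite support.*

(b) *Fix a positive, nonincreasing, summable envelope $\bar\gamma$. Consider all rules $A(\lambda,w,\gamma)$ and all tunings of SAFFRON and LORD++ for which $|\gamma|\le1$ and $\gamma_j=O(\bar\gamma_j)$. This class is tame.*

The envelope $\bar\gamma_j=1/(j\log^2(j+1))$ covers all summable power laws and the default sequence of [12]. Note that $w$ is unrestricted. The class thus contains rules whose initial wealth is far too large for them to be valid.

### 2.3 The MASALA algorithm

Index the members of the sets $\mathcal A_i$ by $k$, keeping repetitions. The algorithm has the following parameters, which are chosen in Section 4:

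- weights $\pi_k>0$ with $\sum_k\pi_k\le1/2$;
- retirement points $L_k\in(0,\infty]$;
- continuous concave sublinear functions $b\ge1$ and $d$, with $b\to\infty$ and $d/b\to\infty$;
- the law of a finite, integer-valued delay $N$.

Define
$$g(x)=\exp\int_0^x\frac{dy}{b(y)},\qquad G(x)=\int_0^xg(y)\,dy,\qquad G_k(x)=G(x\wedge L_k),\qquad m(x)=(x-d(x))_+.$$

MASALA keeps a score $X^k_t$ for each rule and a merged count $F_t$.

1. Draw $N$, and set $F_0=0$ and $X_0^k=0$.
2. At time $t$, pass $P_t$ to every rule. Let $F_t$ be the unique solution $x$ of
$$G(x)=\sum_k\pi_k\,G_k\big(\max\{X^k_{t-1}+r^k_t,\ m(x)\}\big),\tag{4}$$
and set $X_t^k=\max\{X^k_{t-1}+r^k_t,\ m(F_t)\}$.
3. If $F_{t-1}\ge N$, reject $H_t$ with probability $\varphi_t=F_t-F_{t-1}$, using a fresh coin. Otherwise do not reject.

In words, $F_t$ is a soft maximum of the scores, with resolution about $b(F_t)$. The floor $m(F_t)$ lets a rule that has fallen behind catch up quickly. Retirement removes the coarse approximations, whose levels exceed $\alpha$, once finer ones can take over.

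The coins never feed back into $F_t$. Moreover, $\varphi_t$ is a nonincreasing function $\varphi_t(p)$ of $P_t=p$. Step 3 therefore amounts to drawing a random threshold before $P_t$ is seen.

**Theorem 1.** *For every tame class $\mathcal A$, the parameters can be chosen so that the following hold.*

(a) *MASALA is valid.*

(b) *For each $A\in\mathcal A$ there is a sublinear function $\ell_A$, depending on $A$ only through $i(A)$, such that on every fixed sequence and for all $s\le t$,*
$$\mathbb E\big(R^A(t)-R(t)\big)_+\le\ell_A\big(R^A(t)\big),\qquad \mathbb E\big(R^A(s,t]-R(s,t]\big)_+\le\ell_A\big(\mathbb ER(t)\big).$$

(c) *On every fixed sequence, with probability one, $\liminf_tR(t)/R^A(t)\ge1$ simultaneously for all $A\in\mathcal A$ with $R^A(t)\to\infty$.*

*Further, suppose that $\mathcal A$ consists of $K$ monotone level-$\alpha$ rules with reserve $B_0(1+x)^\theta$, where $0\le\theta<1$. Put $\zeta=(1+\theta)/2$. Then we can additionally ensure:*

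(d) *The first bound in (b) holds with $\ell_A(x)=C\log(2K)(1+x)^\zeta$, where $C$ depends only on $\alpha,\theta,B_0$. The second holds with $\ell_A(x)=O(x^\zeta\log x)$.*

In (b)–(d), the only randomness is that of the algorithm. Summing the second bound in (b) over the pieces of a partition compares MASALA with a different rule on each piece.

The theorem also controls true discoveries. Their number is $T(t)=(1-\mathrm{FDP}(t))R(t)$, so
$$\min\{1,T(t)/R^A(t)\}\ge\min\{1,R(t)/R^A(t)\}-\mathrm{FDP}(t).$$
Under independence, if $R^A(t)\to\infty$ almost surely, parts (a) and (c) show that the left side has expectation at least $1-\alpha-o(1)$.

### 2.4 Two lemmas behind the theorem

The first lemma says that the merged count behaves like the discovery count of a single monotone rule with a sublinear reserve.

**Lemma 1 (merging).** *For a tame class, $b,d,\pi_k,L_k$ can be chosen so that the following hold on every sequence, with sublinear functions $\Delta$ and $\ell^\circ_A$ that do not depend on the sequence.*

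(a) *We have $0\le\varphi_t\le1$, and $F_t$ is coordinatewise nonincreasing in the $p$-values.*

(b) *There are nondecreasing functions $c_t(\cdot)\ge0$, determined by $P_1,\dots,P_{t-1}$, such that $\int_0^1\varphi_t\le\int_0^1c_t$ and*
$$\sum_{s<u\le t}c_u(P_u)\le\alpha(F_t-F_s)+\Delta(F_t)\qquad\text{for all }s\le t.$$

(c) *For $A\in\mathcal A$ and $s\le t$, we have $R^A(s,t]\le F_t-F_s+\ell_A^\circ(F_t)$.*

The overspending $\Delta$ cannot be paid for by running the rules at a lower level, since any reduction may cost all their discoveries. The second lemma pays for it with a one-time delay.

**Lemma 2 (random delay).** *Suppose that parts (a) and (b) of Lemma 1 hold. Then there is a law for $N<\infty$, depending only on $\alpha$ and $\Delta$, under which step 3 is valid. If $\Delta(x)=O(x^\zeta)$ with $0<\zeta<1$, this law can be chosen with $\mathbb E\min\{N,x\}=O(x^\zeta)$.*

### 2.5 The limits of merging

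**Theorem 2.**

(a) *Let $h,\rho\in(0,1]$. There is a finite family of monotone rules, each with $\widehat{\mathrm{FDP}}\le\alpha$, level $\alpha$ and reserve $h\alpha x$, for which no valid procedure has the following property: on every sequence, $\liminf_tR(t)/R^A(t)\ge\rho$ almost surely for each member $A$ with $R^A(t)\to\infty$.*

(b) *For every valid procedure, there are a tuning of SAFFRON and a sequence on which SAFFRON makes infinitely many discoveries, while the procedure makes finitely many with probability at least $1-\alpha$.*

(c) *Let $\alpha<1/2$. There are two monotone level-$\alpha$ rules with bounded reserve, and a constant $c>0$, with the following property. For every valid procedure and all large $n$, some sequence and one of the two rules satisfy $n\le R^A(3n)\le2n$ and $\mathbb E(R^A(3n)-R(3n))_+\ge c\sqrt n$.*

A concave reserve function $B$ is either sublinear or at least $h\alpha x$ for some $h>0$. Hence, for concave $B$, *all finite families of monotone level-$\alpha$ rules with reserve $B$ can be merged as in Theorem 1(a,c) if and only if $B$ is sublinear.*

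Part (b) shows that Proposition 1(b) needs some envelope. Part (c) shows that the exponent $1/2$ in Theorem 1(d) is optimal for bounded reserves.

## 3 Relationship to other procedures

### 3.1 SAFFRON and LORD

MASALA uses SAFFRON's charges, and the leave-one-out step in Lemma 2 is a version of the super-uniformity lemmas of [12, 16, 17]. There are two differences.

First, MASALA's rejection probabilities need not be monotone in the past, because success for one rule takes weight away from the others. Only their cumulative sum is monotone. See Fisher [7] for related weakenings of the conditions on LORD and SAFFRON.

Second, MASALA keeps its FDP estimate below $\alpha+o(1)$ rather than $\alpha$. Exact FDR control is restored by the delay.

### 3.2 Storey-BH

SAFFRON was conceived as an online counterpart of Storey's procedure [19], and Theorem 1 yields a quantitative comparison. Add to $\mathcal A$ the countably many wallet rules with a constant rational target $u$, a rational $\lambda$, and capacity $w+\sqrt x$ with $w\in\mathbb N$. Suppose that the $p$-values are i.i.d. with distribution function $H$. Then, for all rational $u,\lambda\in(0,1)$,
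$$\frac{1-H(\lambda)}{1-\lambda}\,u<\alpha H(u)\quad\Longrightarrow\quad\liminf_t\frac{R(t)}t\ge H(u)\ \text{ almost surely}.$$
The condition on the left is the strict population form of the inequality that defines the Storey-BH threshold.

To prove the implication, consider testing at the constant threshold $u$. The variables $c_t-\alpha r_t$ are bounded and i.i.d. with negative mean. Thus $\sup_t\{S(s,t]-\alpha R(s,t]\}$ has an exponential tail, and it is almost surely $O(\log s)$. Meanwhile $R(s)\sim H(u)s$. By (2), for some random $w$ the wallet never falls below $u/(1-\lambda)$, so that wallet rule always tests at $u$. Now apply Theorem 1(c).

### 3.3 Prediction with expert advice

Soft maxima are the basis of Vovk's aggregating algorithm [21] and Cover's universal portfolio [5]. Our floor $m$ is a form of the fixed-share update of Herbster and Warmuth [11].

Under long-run constraints, vanishing regret is impossible in general [15]. It can be recovered against benchmarks that respect their budget on windows or otherwise pace their spending [4, 14], and condition (1) is in that spirit. The successively better opportunities in the proof of Theorem 2(a) follow the pattern of lower bounds for one-way trading [6].

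Our setting adds three requirements. The constraint is the expectation of an unobserved ratio, it must hold exactly at every time, and the regret must be small relative to the number of discoveries rather than the elapsed time.

## 4 Proofs

### 4.1 Proof of Proposition 1

Suppose that $\lambda\le\lambda'$, $w\le w'$ and $(1-\lambda)\gamma\le(1-\lambda')\gamma'$. Run $A(\lambda,w,\gamma)$ on a sequence $P$, and $A(\lambda',w',\gamma')$ on a sequence $P'\le P$. Then $I'(\tau,t)\le I(\tau,t)$, and induction on $t$ gives $\alpha'_t\ge\alpha_t$ and $r'_t\ge r_t$. This proves monotonicity and gives a criterion for domination. The same induction shows that $A(\lambda,\alpha,\gamma)$ dominates SAFFRON and that $A(0,\alpha,\gamma)$ dominates LORD++.

Charges are made only at times $u$ with $P_u>\lambda$. Along these times, $I(\tau,u)$ takes each value at most once. A rejection inside $(s,t]$ therefore contributes at most $\alpha|\gamma|$ to $S(s,t]$.

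At the $j$-th such time in the window, $I(\tau,u)\ge j$ for every $\tau\le s$. The initial wealth and the older rejections then contribute at most $(w+\alpha R(t))\gamma_j$, while the whole charge is at most $(1-\lambda)^{-1}$. This proves (1) with the stated $B$. Dominated convergence gives $B(x)/x\to0$. Splitting the sum at $j=x^{1/\nu}$ gives the power bound, and the case of finite support is immediate.

For (b), choose an integer $M=M_i$ with $\sum_j\min\{i\bar\gamma_j,1/M\}\le1/i$. Every tuning in the class satisfies $\lambda\le1-1/i$, $w\le i$ and $\gamma\le i\bar\gamma$ for all large $i$. For such a tuning, put
$$\lambda'=\frac{\lceil i^2\lambda\rceil}{i^2},\qquad\gamma'_j=\Big(1+\frac1i\Big)\min\Big\{i\bar\gamma_j,\frac{\lfloor M\gamma_j\rfloor+1}M\Big\}.$$
The sequence $\gamma'$ is nonincreasing, $\gamma'\ge(1+1/i)\gamma$, and $|\gamma'|\le(1+1/i)^2$. Also $\lambda\le\lambda'\le1-1/i$, so $1-\lambda\le(1+1/i)(1-\lambda')$. Hence $A(\lambda',i,\gamma')$ dominates the tuning and has level $\alpha(1+1/i)^2$.

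Since $\gamma_j\le1/j$, we have $\lfloor M\gamma_j\rfloor=0$ for $j>M$. Only finitely many such rules therefore arise for each $i$, and they form $\mathcal A_i$. ∎

### 4.2 Proof of Lemma 1

**Properties of $G$.** Since $b$ is nondecreasing,
$$g(x+1)\le e^{1/b(x)}g(x),\qquad G(x+z)\ge\int_0^xg(y+z)\,dy\ge e^{z/b(x+z)}G(x).\tag{5}$$
Also $(bg)'=(1+b')g$ almost everywhere and $b'\to0$, so $G\sim bg$.

The function $m$ is convex and nonnegative with $m(0)=0$. It is nondecreasing and $1$-Lipschitz. Since $d/b\to\infty$, we have $g(m(x))/g(x)\to0$. Fix a nonincreasing function $\delta\to0$ such that
$$\frac{g(m(x))}{2g(x)}\le\delta(x)\le\frac12.$$

**Choice of parameters.** Let $B_k$ be the reserve of rule $k$, and let $i_k$ be the index of the set containing it. Take a continuous concave sublinear majorant of $B_k(x+1)$, and multiply it by a positive constant so that it is at most $2^{-k}(1+x)$. Let $J$ be one plus the sum of these functions. Then $J$ is concave, and it is sublinear by dominated convergence. Set
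$$b(x)=\sqrt{(1+x)J(x)},\qquad d(x)=\sqrt{(1+x)b(x)}.$$
These functions meet the requirements of Section 2.3, and $B_k(x+1)=o(b(x))$ for every $k$. It follows that
$$C_k=\sup_{x\ge0}\{g(x+1)B_k(x+1)-G(x)/i_k\}$$
is finite and nonnegative. Choose $\pi_k>0$ with $\sum_k\pi_k(1+C_k)\le1/2$.

Each $\mathcal A_i$ is finite and $b$ is sublinear. By (5), there are $1\le x_1<x_2<\dots\to\infty$ such that
$$\pi_kG(x+x/i)>G(x)\qquad\text{whenever }i_k=i\text{ and }x\ge x_i.\tag{6}$$
Finally, set $L_k=2x_{i_k+1}$.

**Part (a).** Write $Y_t=G(F_t)$, and let $\Phi(x)$ be the right side of (4). Assume inductively that $F_{t-1}\le t-1$, that $m(F_{t-1})\le X^k_{t-1}\le t-1$, and that $Y_{t-1}=\sum_k\pi_kG_k(X^k_{t-1})$. For $x<x'$,
$$0\le\Phi(x')-\Phi(x)\le\tfrac12\{G(m(x'))-G(m(x))\}\le\delta(x)\{G(x')-G(x)\}.\tag{7}$$
So $G-\Phi$ is continuous and strictly increasing. Moreover,
$$\Phi(F_{t-1})=Y_{t-1}+\sum_kv_{k,t}r_t^k,\qquad v_{k,t}:=\pi_k\{G_k(X^k_{t-1}+1)-G_k(X^k_{t-1})\}.\tag{8}$$

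The map $y\mapsto G(G^{-1}(y)+1)$ is nonnegative. It is also concave, because its derivative at $G(x)$ is the nonincreasing ratio $g(x+1)/g(x)$. Since $m(F_{t-1}+1)\le X^k_{t-1}+1$, Jensen's inequality, with the unused weight placed at zero, gives
$$\Phi(F_{t-1}+1)\le\sum_k\pi_kG\big((X^k_{t-1}\wedge L_k)+1\big)\le G(F_{t-1}+1).$$
Thus (4) has a unique root, and it lies in $[F_{t-1},F_{t-1}+1]$. This completes the induction.

The root is nondecreasing in the quantities $X^k_{t-1}+r^k_t$. As the rules are monotone, a second induction shows that $F_t$ and $X^k_t$ are nonincreasing in the $p$-values.

**Part (b).** Put $y_t=Y_t-Y_{t-1}$. For every value of $P_t$, (7) and (8) give
$$(1-\delta(F_{t-1}))\,y_t\le\sum_kv_{k,t}r^k_t\le y_t.\tag{9}$$
Define the nonincreasing functions
$$a(x)=\frac1{(1-\delta(x))g(x)},\qquad\kappa(x)=\frac{e^{1/b(x)}}{1-\delta(x)},$$
and write $a_t=a(F_t)$. Note that $\kappa\le2e$ and $\kappa(x)\to1$.

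Since $y_t\ge g(F_{t-1})\varphi_t$, (9) gives $\varphi_t(p)\le a_{t-1}\sum_kv_{k,t}r^k_t(p)$. The nondecreasing function
$$c_t(p)=a_{t-1}\sum_kv_{k,t}c^k_t(p)$$
therefore satisfies $\int\varphi_t\le\int c_t$. In the other direction, (5) gives
$$a_{t-1}y_t\le\kappa(F_{t-1})\varphi_t.\tag{10}$$

We first bound the weighted spending of one rule. Fix $k$ and put $\xi_k=X^k_t\wedge L_k$. The function $G_k(x+1)-G_k(x)$ rises and then falls, and $X^k_u$ is nondecreasing in $u$. Hence, for $z>0$, the set $\{u\in(s,t]:v_{k,u}>z\}$ is a window.

This window is empty for $z\ge\pi_kg(\xi_k+1)$. If it is nonempty, its last point $u$ has $X^k_{u-1}<L_k$, and so $R^k(u)\le X^k_{u-1}+1\le\xi_k+1$. Apply (1) on each such window and integrate over $z$. Since $\sum_{u\le t}v_{k,u}r^k_u\le\pi_kG(\xi_k)$, we obtain
$$\sum_{s<u\le t}v_{k,u}(c^k_u-\alpha r_u^k)\le\pi_k\{g(\xi_k+1)B_k(\xi_k+1)+\varepsilon_{i_k}G(\xi_k)\}.\tag{11}$$

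Let $Z_t$ be the sum over $k$ of the right side. By (9),
$$\sum_{s<u\le t}\Big(\frac{c_u}{a_{u-1}}-\alpha y_u\Big)\le Z_t\qquad\text{for all }s\le t.$$
Summation by parts with the nonincreasing weights $a_{u-1}$, followed by (10), gives
$$\sum_{s<u\le t}c_u\le\alpha\sum_{s<u\le t}\kappa(F_{u-1})\varphi_u+a_tZ_t+\sum_{s<u\le t}(a_{u-1}-a_u)Z_u.\tag{12}$$

The first term on the right is at most
$$\alpha(F_t-F_s)+\alpha\int_0^{F_t}\{\kappa((x-1)_+)-1\}\,dx,$$
and the integral is a sublinear function of $F_t$.

For the other terms, our choice of weights gives
$$Z_u\le1+\sum_k\pi_k(\varepsilon_{i_k}+1/i_k)G_k(X^k_u).$$
Fix $\eta>0$. Only finitely many $k$ have $\varepsilon_{i_k}+1/i_k>\eta$, and each of them has $G_k\le G(L_k)<\infty$. Hence $Z_u\le\eta Y_u+M_\eta$ for a constant $M_\eta$ that does not depend on the sequence.

Insert this bound and reverse the summation by parts. Using $G(x)\le xg(x)$ and (10), the last two terms of (12) are at most
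$$M_\eta a_s+\eta\Big(a_sY_s+\sum_{s<u\le t}a_{u-1}y_u\Big)\le2M_\eta+2e\eta F_t.$$
The function $x\mapsto\inf_\eta(2M_\eta+2e\eta x)$ is sublinear. This proves (b).

**Part (c).** Let $x=\max\{F_t,x_{i(A)}\}$, and let $i\ge i(A)$ satisfy $x_i\le x<x_{i+1}$. Take a rule $k$ in $\mathcal A_i$ that dominates $A$. We have $\pi_kG_k(X^k_t)\le Y_t\le G(x)$, so (6) gives
$$X^k_t\wedge L_k<x+x/i<L_k.$$
Thus $X^k_t<x+x/i$. Since $X^k_s\ge F_s-d(F_s)$,
$$R^A(s,t]\le X^k_t-X^k_s\le F_t-F_s+\{(x-F_t)+x/i+d(F_t)\}.$$
As a function of $F_t$, the term in braces is locally bounded and $o(F_t)$. It depends on $A$ only through $i(A)$. Its running supremum is the required $\ell_A^\circ$. ∎

### 4.3 Proof of Lemma 2

Fix $t$ and condition on $N=n\ge1$. Let $\sigma$ be the first time with $F_\sigma\ge n$. When $\sigma$ is finite, $n\le F_\sigma\le n+1$. Rejections occur only after $\sigma$.

Condition also on the $p$-values, and take $\sigma<j\le t$. The number $R'$ of rejections by time $t$ other than $H_j$ is a sum of independent Bernoulli variables, with mean $\mu\ge F_t-n-2$. Therefore
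$$\mathbb E\frac1{1+R'}=\int_0^1\mathbb E(1-z)^{R'}dz\le\int_0^1e^{-\mu z}dz\le\Lambda:=\frac1{\max\{1,F_t-n-2\}}.$$
So a null $H_j$ contributes at most $\mathbb E[\mathbf 1\{F_{j-1}\ge n\}\varphi_j\Lambda]$ to the FDR given $N=n$.

Now condition only on the $p$-values other than $P_j$. This fixes the indicator and leaves $P_j$ super-uniform. As functions of $P_j$, the quantities $c_j$ and $\Lambda$ are nondecreasing, while $\varphi_j$ is nonincreasing. Hence $\mathbb E\varphi_j\le\int\varphi_j\le\int c_j\le\mathbb Ec_j$. Two applications of Chebyshev's association inequality give
$$\mathbb E[\varphi_j\Lambda]\le\mathbb E\varphi_j\,\mathbb E\Lambda\le\mathbb Ec_j\,\mathbb E\Lambda\le\mathbb E[c_j\Lambda].$$

Sum over the nulls, add the non-null charges, and apply Lemma 1(b) on $(\sigma,t]$. With $q_n=\Pr\{N=n\}$, we obtain
$$\mathrm{FDR}(t)\le\mathbb E\sum_{n\le F_t}q_n\frac{\alpha(F_t-n)+\Delta(F_t)}{\max\{1,F_t-n-2\}}.$$
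Since $x-n\le2+\max\{1,x-n-2\}$, it suffices to arrange that, for every $x\ge0$,
$$\Big(2+\frac{\Delta(x)}\alpha\Big)\sum_{n\le x}\frac{q_n}{\max\{1,x-n-2\}}\le\Pr\{N>x\}.\tag{13}$$

Suppose that $N\ge8$ and $q_n\le1/(n\log n)$. For $x\ge8$, splitting at $n=x/2$ bounds the sum in (13) by
$$\frac4x+\frac{2(4+\log x)}{x\log(x/2)}\le\frac{13}x.$$
Choose a nonincreasing sequence $D(n)\to0$ with $D(n)\ge13(2+\Delta(x)/\alpha)/x$ for all $x\in[n,n+1)$. Choose $n_0\ge8$ with $D(n_0)\le1$. Set $Q(n)=1$ for $n<n_0$, and
$$Q(n)=\max\Big\{D(n),\ Q(n-1)-\frac1{n\log n}\Big\}\qquad\text{for }n\ge n_0.$$

The sequence $Q$ is nonincreasing. Because $\sum1/(n\log n)$ diverges, $Q(n)=D(n)$ infinitely often, and so $Q\to0$. Thus $\Pr\{N>n\}=Q(n)$ defines a finite delay with $q_n\le1/(n\log n)$. For $x<n_0$ the sum in (13) is empty, and for $x\ge n_0$ the inequality follows from $Q\ge D$.

If $\Delta(x)=O(x^\zeta)$, take $D(n)=Cn^{\zeta-1}$. Its decrements are eventually smaller than $1/(n\log n)$, so $Q=D$ from some point on. Summing $Q$ gives $\mathbb E\min\{N,x\}=O(x^\zeta)$. ∎

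### 4.4 Proof of Theorem 1

Part (a) follows from Lemmas 1 and 2.

**Parts (b) and (c).** Fix the sequence. Up to time $t$, the delay suppresses rejection probabilities totalling at most $\min\{N+1,F_t\}$. Given $N$, the variance of $R(s,t]$ is at most $F_t$. Hence
$$\mathbb E\big(F_t-F_s-R(s,t]\big)_+\le\omega(F_t),\qquad\omega(x):=\mathbb E\min\{N+1,x\}+\sqrt x.\tag{14}$$
The function $\omega$ is sublinear, so $F_t\le2\,\mathbb ER(t)+C$ for a constant $C$. Lemma 1(c) and (14) now give the second bound in (b).

For the first bound, put $x=R^A(t)$. Let $t'$ be the first time at which $F_{t'}\ge x$, or $t$ if that is earlier. By Lemma 1(c),
$$x-\ell^\circ_A(x)\le F_{t'}\le x+1.$$
Since $R(t)\ge R(t')$, (14) gives $\mathbb E(x-R(t))_+\le\ell_A^\circ(x)+\omega(x+1)$. Take $\ell_A$ to be the larger of the two bounds obtained.

If $R^A(t)\to\infty$, then Lemma 1(c) shows that $F_t\to\infty$ and $\limsup_tR^A(t)/F_t\le1$. Given $N$, the strong law for independent Bernoulli variables gives $R(t)/F_t\to1$. This event does not depend on $A$, which proves (c).

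**Part (d).** Use each of the $K$ rules once, with
$$\pi_k=\frac1{2K},\qquad L_k=\infty,\qquad b(x)=(1+x)^\zeta,\qquad d(x)=(x+x_0)^\zeta\log(x+x_0).$$
Here $x_0\ge e$ is large enough to make $d$ concave. Below, $C$ denotes constants depending only on $\alpha,\theta,B_0$.

We may take $\delta(x)=\min\{1/2,C/(1+x)\}$. Then $\kappa-1\le C/b$ and $|(\log a)'|\le C/b$. Also $1+G\le bg\le1+2G$. The proofs of Lemma 1(a) and of (9)–(12) apply unchanged, with $\varepsilon_{i_k}=0$, and
$$Z_u\le C\sum_k\pi_k(1+G(X^k_u))(1+X^k_u)^{\theta-\zeta}\le C(1+Y_u)(1+F_u)^{\theta-\zeta}.$$
The last step is immediate for the terms with $X_u^k\ge F_u/2$. For the others, use the fact that $(1+G(x/2))/(1+G(x))$ decays faster than any power of $x$, by (5).

Thus $a_uZ_u\le C(1+F_u)^\theta$. Also $a_{u-1}-a_u\le Ca_u\varphi_u/b(F_u)$. By (12), we may take
$$\Delta(x)=C\{(1+x)^{1-\zeta}+(1+x)^\theta+(1+x)^{1+\theta-\zeta}\}\le3C(1+x)^\zeta.$$
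Lemma 2 then gives validity, with $\omega(x)\le C(1+x)^\zeta$.

Finally, $G(x)\le2K\,G(F_t)$ for every $x\le X^k_t$. By (5), this implies $F_t\ge x-b(x)\log(2K)$. Taking $x=R^k(t)$ and arguing as in part (b) gives the first bound. Taking $x=X^k_t$ gives $X^k_t\le F_t+O(b(F_t))$. Hence Lemma 1(c) holds with $\ell^\circ_A=O(d)$, which gives the second bound. ∎

### 4.5 Proof of Theorem 2

**Part (a).** Fix an integer $K>1+2/(\rho h\alpha)$. For $i=1,\dots,K$, set
$$z_i=\frac{2^i}{1-\alpha},\qquad f_i=\alpha+\frac{h\alpha}{z_i}\in(\alpha,1).$$

Divide time into rounds. Each round has a scale $n$, and the scales grow so fast that all earlier rounds have total length $o(n)$. A round consists of the following phases.

- Phase $0$ has $n$ non-null $p$-values equal to zero.
- Phase $i$, for $i=1,\dots,K$, has $\lceil(1+f_i)z_in\rceil$ hypotheses. Independently, each is null with probability $2f_i/(1+f_i)$. Null $p$-values are uniform on $[0,1]$, and non-null ones are uniform on $[0,1/2]$.

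In phase $i$ we have $\Pr\{P_t\le1/2\}=1/(1+f_i)$. The posterior null probability is $f_i$ on this event, and one otherwise.

Rule $i$ is the wallet rule with $\lambda=1/2$ and capacity $h\alpha x$, whose target is $1/2$ in phase $i$ of each round and zero elsewhere. By (2), it has the properties in the statement.

Each zero in phase $0$ raises its wealth by at least $h\alpha$, so it enters phase $i$ with wealth and capacity at least $h\alpha n$. While its wealth is at least one, it tests at $1/2$. During that time, its wealth is at least $h\alpha n$ minus the largest window sum, within the phase, of the i.i.d. variables
$$\mathbf 1\{P_t>1/2\}-\alpha\mathbf 1\{P_t\le1/2\}.$$
These have mean $(f_i-\alpha)/(1+f_i)$. Over the first fraction $1-\epsilon$ of the phase, the largest window sum is almost surely $(1-\epsilon)h\alpha n+o(n)$, by Hoeffding's inequality and the Borel–Cantelli lemma. As $\epsilon>0$ is arbitrary, rule $i$ makes at least $(1-o(1))z_in$ discoveries in phase $i$.

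Suppose that a valid procedure has the property in the statement. Let $M_i$ be its total number of discoveries at the end of phase $i$ of the current round. Then $M_0\le n+o(n)$. By Fubini's theorem, $M_i\ge(\rho-o(1))z_in$ almost surely for $i\ge1$.

Given the $p$-values and the procedure's random numbers, the expected number of false discoveries at the end of the round is at least
$$\sum_{i=1}^Kf_i(M_i-M_{i-1})=f_KM_K+\sum_{i<K}\frac{h\alpha}{2z_i}M_i-f_1M_0\ \ge\ f_KM_K+n\Big\{\frac{(K-1)\rho h\alpha}2-1-o(1)\Big\}.$$
The term in braces is eventually positive. By Fatou's lemma, the FDR at the ends of rounds, averaged over the random set of nulls, has lower limit at least $f_K>\alpha$. But given the set of nulls, the $p$-values are independent and the null ones are uniform. This contradicts validity.

**Part (b).** We choose times $t_1<t_2<\cdots$. At time $t_i$ we place a non-null $p$-value that is uniform on $[0,u_i]$, where $u_i=\alpha2^{-i}/(4t_i)$. All other $p$-values are uniform nulls, and all are independent.

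Consider SAFFRON with $\lambda=1/2$, $W_0=\alpha/2$ and
$$\gamma_j=\sum_{i\ge1}\frac{2^{-i}}{t_i}\mathbf 1\{j\le t_i\}.$$
This sequence is positive and nonincreasing, and it sums to one. SAFFRON's threshold at time $t_i$ is at least $\alpha\gamma_{t_i}/4\ge u_i$, so it rejects every non-null.

Suppose that $t_1,\dots,t_{i-1}$ have been chosen. Let $E_{i,t}$ be the event that the procedure rejects $H_t$ and $R(t)\le i^2$. Under the law in which all $p$-values after $t_{i-1}$ are uniform, $\sum_t\Pr(E_{i,t})\le i^2$. Since $\sum1/t$ diverges, we can choose $t_i>t_{i-1}$ with $\Pr(E_{i,t_i})\le2^{-i}u_i$ under this law.

Up to time $t_i$, the final law has density at most $1/u_i$ with respect to this one. So $E_{i,t_i}$ has final probability at most $2^{-i}$. Almost surely, only finitely many of these events occur, and the procedure has at most $\sqrt{R(t)}+O(1)$ true discoveries at time $t$.

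Thus $\mathrm{FDP}(t)\to1$ on the event $R(t)\to\infty$. By validity and Fatou's lemma, that event has probability at most $\alpha$. Fubini's theorem supplies a fixed sequence with the stated property.

**Part (c).** Group the hypotheses into blocks of three. Rule $k\in\{1,2\}$ uses $\lambda=0$, and its threshold is zero except at position $k+1$ of each block. There its threshold is $\alpha(r+r')$, where $r$ indicates that it rejected position $1$ of this block, and $r'$ that it rejected position $k+1$ of the previous block. Both rules are monotone, with level $\alpha$ and reserve $2\alpha$.

Let position $1$ of every block be a non-null zero, and let the other positions be independent uniform nulls. Then $R^k(3n)=n+V_k$ almost surely, where $V_1$ and $V_2$ are independent. Each $V_k$ sums $n$ steps of a Markov chain on $\{0,1\}$ that moves to state $1$ with probability $\alpha$ from state $0$, and $2\alpha$ from state $1$.

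It follows that $\mathbb EV_k=n\alpha/(1-\alpha)+O(1)$ and $\operatorname{Var}V_k=O(n)$, and a nondegenerate central limit theorem holds. Put $R^*=\max_kR^k(3n)$ and $r_0=n/(1-\alpha)$. For some $c_1>0$ and all large $n$,
$$\mathbb E(R^*-r_0)\ge c_1\sqrt n,\qquad\mathbb E(R^*-r_0)^2=O(n).$$

Let $\psi(r)=(1-n/r)_+$, with $\psi(0)=0$. This function is nondecreasing and $(1/n)$-Lipschitz. It has $\psi(r_0)=\alpha$, $\psi'(r_0)=(1-\alpha)^2/n$, and $|\psi''|\le2/n^2$ on $(n,\infty)$. Taylor's theorem gives $\mathbb E\psi(R^*)\ge\alpha+c/\sqrt n$ for some $c>0$ and all large $n$.

There are only $n$ non-nulls, so any valid procedure satisfies
$$\alpha\ge\mathbb E\psi(R(3n))\ge\mathbb E\psi(R^*)-\frac1n\mathbb E\big(R^*-R(3n)\big)_+.$$
Hence $\mathbb E(R^*-R(3n))_+\ge c\sqrt n$. The same bound then holds on some fixed sequence with $n\le R^*\le2n$. ∎

## 5 Conclusion

No tuning of SAFFRON or LORD is best on all streams. Nevertheless, a single procedure, valid under independence at the same level, asymptotically matches all tunings under a given summable envelope. More generally, monotone rules can be merged without first-order loss when their reserves are sublinear, and this fails once linear reserves are allowed.

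The FDR guarantee concerns fixed times, and the algorithm is randomized. We have not optimized constants or run simulations, and convergence for the full class of tunings may be very slow. We do not know whether monotonicity can be dropped, or whether the exponent $(1+\theta)/2$ is optimal when $0<\theta<1$.

## References

1. E. Aharoni and S. Rosset. Generalized α-investing: definitions, optimality results and application to public databases. *J. R. Stat. Soc. B*, 2014.
2. R. Ao, H. Chen, D. Simchi-Levi and F. Zhu. Online resource allocation with average budget constraints. arXiv:2402.11425.
3. Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B*, 1995.
4. M. Braverman, J. Liu, J. Mao, J. Schneider and E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796.
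5. T. Cover. Universal portfolios. *Math. Finance*, 1991.
6. R. El-Yaniv, A. Fiat, R. Karp and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.
7. A. Fisher. Online false discovery rate control for LORD & SAFFRON under positive, local dependence. arXiv:2110.08161.
8. D. Foster and R. Stine. α-investing: a procedure for sequential control of expected false discoveries. *J. R. Stat. Soc. B*, 2008.
9. B. Gang, W. Sun and W. Wang. Structure-adaptive sequential testing for online false discovery rate control. arXiv:2003.00113.
10. Q. Hao, K. Zhou, F. Kong and H. Wei. A regret perspective on online multiple testing. arXiv:2605.13916.
11. M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
12. A. Javanmard and A. Montanari. Online rules for control of false discovery rate and false discovery exceedance. *Ann. Statist.*, 2018.
13. Q. Kuang, B. Gang and Y. Xia. SCORE: a unified framework for overshoot refund in online FDR control. arXiv:2601.20386.
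14. N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos and P. Mertikopoulos. Cautious regret minimization: online optimization with long-term budget constraints. *ICML*, 2019.
15. S. Mannor, J. Tsitsiklis and J. Y. Yu. Online learning with sample path constraints. *J. Mach. Learn. Res.*, 2009.
16. A. Ramdas, F. Yang, M. Wainwright and M. Jordan. Online control of the false discovery rate with decaying memory. *NeurIPS*, 2017.
17. A. Ramdas, T. Zrnic, M. Wainwright and M. Jordan. SAFFRON: an adaptive algorithm for online control of the false discovery rate. *ICML*, 2018. arXiv:1802.09098.
18. D. Robertson, J. Wason and A. Ramdas. Online multiple hypothesis testing. *Statist. Sci.*, 2023.
19. J. Storey. A direct approach to false discovery rates. *J. R. Stat. Soc. B*, 2002.
20. J. Tian and A. Ramdas. ADDIS: an adaptive discarding algorithm for online FDR control with conservative nulls. *NeurIPS*, 2019.
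21. V. Vovk. Aggregating strategies. *COLT*, 1990.
22. Z. Xu, L. Fischer and A. Ramdas. Improving online FDR procedures via online analogs of e-closure and compound e-values. arXiv:2603.24792.
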